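# The Cost of an Unknown Arrival Distribution in Online Stochastic Allocation of Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Cheung allocate reusable resources to i.i.d. customers from an unknown distribution, with a loss that does not depend on the numbers of customer types and actions. That loss is measured against a fluid relaxation, which can be out of reach even when the distribution is known. We determine how much of it remains against the best online policy that knows the distribution.

Consider $m$ resources of capacity at least $\gamma$, usage durations at most $d$, and a horizon $T\ge d\gamma$, where $m\to\infty$ and $\ln m\ll\gamma\ll d=m^{o(1)}$. Put $\epsilon=\sqrt{2\ln m/\gamma}$. In the worst case over type and action sets, the minimax loss per step is $\Theta(\epsilon)$ if $T\le m^{1-\Omega(1)}$. It is $(1+o(1))\epsilon^2/2$ if $T\ge m^{1+\Omega(1)}$, however large $T$ is, when fractional amounts are allowed. The smaller loss is attained by an exponential-time algorithm that knows the outcome laws. For algorithms with a polynomial budget of at least $T$ pricing queries, the minimax loss is $(1+o(1))\epsilon$.

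## I. Introduction

A decision maker (DM) who allocates resources online loses reward for two reasons. The DM cannot foresee the next customers, and may not know the distribution from which they come. We isolate the second loss in the reusable resource model of Zhang and Cheung [1]. Our setting has three features:

1. *An informed online benchmark.* We compare with the best non-anticipatory policy that knows the arrival distribution. This is the program (IP-C), which [1] states as its goal and then replaces by a linear program (LP).
2. *Unrestricted types and actions.* As in [1], guarantees may not depend on the number of customer types or actions. The arrival distribution therefore cannot simply be estimated.
3. *Hard capacities.* Every resource constraint holds at every time with certainty.

With $m$ resource and reward types, capacity $\gamma$ and short durations, the algorithm of [1] loses a fraction of order $\sqrt{\log(mT)/\gamma}$ of the LP value. The companion paper [2] loses $3\sqrt{\log(m\gamma)/\gamma}$, plus a term that vanishes with $T$. For non-reusable resources, lower bounds of order $\sqrt{\log m/\gamma}$ are known against the LP [3] and against the hindsight optimum [4], [5]. Recent sample-based algorithms nearly attain this rate, even with pricing queries [6].

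The lower bounds of [3] and [5] apply to informed policies too, and none of these results gives a lower bound on the distance from a learner to (IP-C). The online optimum is the benchmark in philosopher inequalities [7], [8], but there the distribution is known and the obstacle is computation. We are not aware of earlier tight bounds for learning against (IP-C) uniformly over types and actions.

Our contributions follow. The first three assume $m\to\infty$, $\ln m\ll\gamma\ll d=m^{o(1)}$ and $T\ge d\gamma$, and use $\epsilon=\sqrt{2\ln m/\gamma}$.

- *Learning alone can cost the whole fluid loss.* If $T\le m^{1-\Omega(1)}$, every learner loses $\Omega(\epsilon)$ per step on some instance where the informed policy serves every customer.
- *Pricing queries do not escape this loss.* The same holds for horizons and query budgets up to $\exp(m^{1-\Omega(1)})$. For polynomial budgets of at least $T$ queries, the loss is $(1+o(1))\epsilon$.
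- *A quadratic improvement is possible, and no more.* If $T\ge m^{1+\Omega(1)}$, the minimax loss of unrestricted learners is $(1+o(1))\epsilon^2/2$.
- *One resource differs from two.* For fixed $d>\gamma$, the minimax loss vanishes as $T\to\infty$ when $m=1$, but not when $m=2$.

Section II defines the model and the loss. Section III gives the results, constructions and algorithms. The lemmas are proved in the Appendix.

## II. Model

**Notation.** We use the model of [1], scaled so that $w_{\max}=a_{\max}=1$. There are reward types $\mathcal I_r$, resource types $\mathcal I_c$ with capacities $c_i$, customer types $\mathcal J$ and actions $\mathcal K$. At each step $t\in[T]$, a customer of type $j(t)$ is drawn independently from a distribution $\mathbf p$.

Taking action $k$ for type $j$ produces rewards and occupied amounts $(W_{jk},A_{jk})\sim\mathcal O_{jk}$, with entries in $[0,1]$ and means $(w_{jk},a_{jk})$. A null action earns and occupies nothing. The sets $\mathcal J$, $\mathcal K$ and the supports of the $\mathcal O_{jk}$ are finite, but of arbitrary size.

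An amount of resource $i$ taken at time $t$ is held during $t,\dots,t+D_i-1$. The durations $D_i\in\{0,\dots,d\}$ have means $d_i>0$. They are independent of each other and of all other randomness.

**Model uncertainty and dynamics.** A policy observes types, outcomes and returns as they occur. Let $L_i$ be the amount of resource $i$ still held by earlier customers, and let $\bar a_{ijk}$ be the largest possible value of $A_{ijk}$. A policy may take only *admissible* actions, which satisfy $L_i+\bar a_{ijk}\le c_i$ for all $i$. Its value is
$$\mathrm{ALG}(\mathbf p)=\mathbb E\Big[\min_{i\in\mathcal I_r}\sum_{t=1}^T W_i(t)\Big].$$
Let $\mathrm{OPT}(\mathbf p)$ be the largest value of a policy designed for $\mathbf p$.

An *environment* consists of all the data except $\mathbf p$. A *learner* is a policy that knows the environment but not $\mathbf p$. Our learners thus know the outcome laws, whereas [1] reveals only their means. This strengthens our lower bounds, and Algorithm $F$ below relies on it.

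**The minimax loss.** For positive integers $m,\gamma,d,T$, consider all environments with $|\mathcal I_c|,|\mathcal I_r|\le m$, capacities at least $\gamma$, durations at most $d$, and horizon $T$. Define
$$\mathcal L=\sup_{\text{environment}}\ \inf_{\text{learner}}\ \sup_{\mathbf p}\ \frac{\mathrm{OPT}(\mathbf p)-\mathrm{ALG}(\mathbf p)}{T}.$$
Our hard instances have one reward type, deterministic outcomes and durations, and $\mathrm{OPT}=T$. So each lower bound is also a bound on the relative loss.

**Query access.** When $\mathcal K$ is large, algorithms inspect a customer through an oracle. A *query* names one customer who has already arrived and a map $f:\mathcal J\to\mathcal K$. If that customer has type $j$, the answer is $f(j)$ together with $\mathcal O_{j,f(j)}$. A pricing query takes
$$f(j)\in\arg\max_k\{\theta\cdot w_{jk}-\phi\cdot a_{jk}\}.$$
The action rule of [1] and the pricing step of column generation have this form.

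A *$Q$-query learner* does not see types. It observes outcomes and returns, and makes at most $Q$ adaptive queries in total. We always take $Q\ge T$, and write $\mathcal L_Q\ge\mathcal L$ for the minimax loss of such learners.

## III. Lower bounds, online algorithms and performance analysis

**Main results.** The first theorem lets $m\to\infty$, with the other parameters depending on $m$ and satisfying
$$\gamma/\ln m\to\infty,\qquad d/\gamma\to\infty,\qquad d=m^{o(1)},\qquad T\ge d\gamma. \tag{1}$$
For example, $\gamma=\lceil\ln^2m\rceil$ and $d=\gamma^2$ are allowed.

**Theorem 1.** *Assume (1), let $\epsilon=\sqrt{2\ln m/\gamma}$, and fix $\alpha\ge0$.*

*(a) If $\alpha<1$ and $T\le m^{\alpha+o(1)}$, then*
$$(\sqrt{1-\alpha}-o(1))\,\epsilon\le\mathcal L\le(1+o(1))\,\epsilon.$$

*(b) If $\alpha<1$, $Q\ge T$ and $\ln Q\le m^{\alpha+o(1)}$, then the same bounds hold for $\mathcal L_Q$.*

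*(c) If $\alpha>1$ and $T\ge m^{\alpha}$, then $\mathcal L=(1+o(1))\,\epsilon^2/2$.*

*The lower bounds in (a) and (b) use only amounts in $\{0,1\}$. Their upper bounds use one pricing query per step.*

At $T=m^2$, for instance, polynomially many queries give loss $(1+o(1))\epsilon$, while full access to the types gives $(1+o(1))\epsilon^2/2$. The second theorem treats a fixed number of resources.

**Theorem 2.** *Let $m\ge2$, $\gamma\ge4\ln(2m)$ and $d\ge4\gamma$. Then*
$$\mathcal L\ge\frac{\ln(2m)}{12\gamma}-\frac{4\gamma}{T}\quad\text{for every }T,\qquad \limsup_{T\to\infty}\mathcal L\le\frac{8\ln(2m)}{\gamma}.$$
*If $m=1$, then $\lim_{T\to\infty}\mathcal L=0$ for all $\gamma$ and $d$.*

**High-level description and comparison against earlier work.** In the hard instances, each customer brings a random menu of labels. One label lies in every menu, and its actions fit together perfectly. The learner cannot tell it from labels that have recurred by chance.

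Random subsets of a large set were used to defeat empirical risk minimization by Feldman [9], and our query bound is a form of Shamir's hide-and-seek argument [10]. The bundles in Lemma 2 adapt Nisan's random partitions for set packing [11] to large capacities. Algorithm $P$ is a variant of the potential method of [3] and [1], included to obtain the sharp constant.

Algorithm $F$ learns a dynamic program for a rounded system. It repairs the rounding error by rejecting about a $\ln m/\gamma$ fraction of the customers, chosen by a Gibbs sampler. Gibbs distributions also appear in the stationary contention resolution schemes of [12]. The tree argument for one resource resembles sparse sampling [13].

**Hiding a label.** A *labelled environment* has $N$ labels, $g$ positions, one reward type and deterministic durations. A type is a subset $j\subseteq[N]$, and the non-null actions are pairs $(z,s)\in[N]\times[g]$. If $z\in j$, action $(z,s)$ *serves* the customer: it earns $1$ and occupies a vector that depends only on $(z,s)$. Otherwise it acts as the null action.

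For $q\in(0,1)$, let $\mathbf p^0$ include each label independently with probability $q$. Let $\mathbf p^z$ be $\mathbf p^0$ conditioned on including $z$.

**Lemma 1.** *In a labelled environment, every learner has a label $z$ with $\mathrm{ALG}(\mathbf p^z)\le\mathrm{OPT}(\mathbf p^0)+\xi T$, where $\xi=(Nq^T)^{-1/2}$. For a $Q$-query learner, this also holds with $\xi=(Q/q)\sqrt{\ln(2|\mathcal K|)/N}$.*

It remains to make $\mathrm{OPT}(\mathbf p^0)$ small while $\mathrm{OPT}(\mathbf p^z)=T$. In the first construction, bundles with different labels overlap as random sets do.

**Lemma 2.** *Let $g,h,N$ be positive integers with $h\le g\gamma\le d$ and*
$$\lfloor m/g\rfloor\,\Pr\big(\mathrm{Bin}(h,1/g)>\gamma\big)>h\ln(gN). \tag{2}$$
*There is a labelled environment with amounts in $\{0,1\}$ in which $\mathrm{OPT}(\mathbf p^z)=T$ for every $z\in[N]$, and*
$$\mathrm{OPT}(\mathbf p^0)\le\frac{hT}{g\gamma}+d+dqT.$$

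Condition (2) limits $\ln N$ to less than $m$, which is why this construction needs $T<m$ against unrestricted learners. The second construction stores the label in the low-order digits of the amounts, so $N$ is unlimited.

Write $y(R)=\sum_{s\in R}y_s$. A *$(g,c,h)$-design* is a family $\mathcal R$ of at most $m/2$ subsets of $[g]$, each of size $c$, with the following property: every $y\in\mathbb Z_{\ge0}^g$ with $y(R)\le c-1$ for all $R\in\mathcal R$ has $y([g])\le h$.

**Lemma 3.** *If a $(g,c,h)$-design exists with $c\ge\gamma+1$ and $g\le d$, then $\mathcal L\ge1-h/g-h/T$ for every $T$.*

The single set $R=[\gamma+1]$ already gives $\mathcal L\ge1/(\gamma+1)-\gamma/T$ when $m=2$ and $d>\gamma$. More resources allow better designs.

**Lemma 4.** *Designs with $c\ge\gamma+1$ exist in the following cases.*

*(i) If $m\ge2$ and $\gamma\ge\ln(2m)$, there is one with $g\le4\gamma$ and $h\le g-\ln(2m)/3$.*

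*(ii) Under (1), for fixed $b\in(0,1)$ and large $m$, there is one with $g=d$ and $h=\lceil(1-b\ln m/\gamma)d\rceil$.*

**An algorithm with one query per step.** Both algorithms weight the reward types by Hedge [14, Theorem 2.2]. For any vectors $v_1,\dots,v_n\in[0,1]^{\mathcal I_r}$, Hedge chooses a probability vector $\theta_t$ from $v_1,\dots,v_{t-1}$ so that
$$\min_i\sum_t v_{t,i}\ge\sum_t\theta_t\cdot v_t-\sqrt{(n/2)\ln m}. \tag{3}$$

Algorithm $P$ has a parameter $\beta\in(0,1/2]$. At each step it proposes an action, whose mean outcomes we denote by $w(t)$ and $a(t)$. Put
$$b_i=\frac{(1-\beta)c_i}{d_i},\qquad f_i(s)=\frac{\beta}{1-\beta}\Pr(D_i\ge s+1),$$
$$\Phi_t=\sum_{i\in\mathcal I_c}\sum_{\tau=1}^T(1-\beta)^{c_i-1}\prod_{s<\tau,\ s\le t}\big(1+f_i(\tau-s)a_i(s)\big)\prod_{t<s<\tau}\big(1+f_i(\tau-s)b_i\big).$$
Then $\Phi_t-\Phi_{t-1}=\sum_i\phi_{t,i}(a_i(t)-b_i)$, where $\phi_t\ge0$ is determined by the earlier proposals.

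At step $t$, the algorithm obtains $\theta_t$ from Hedge on $w(1),\dots,w(t-1)$. It proposes an action maximizing $\theta_t\cdot w_{j(t),k}-\phi_t\cdot a_{j(t),k}$. It takes that action if $L_i\le c_i-1$ for all $i$, and rejects the customer otherwise.

**Lemma 5.** *Algorithm $P$ satisfies*
$$\mathrm{ALG}\ge(1-\beta)\,\mathrm{OPT}-2mTe^{-\beta^2\gamma/2}-\sqrt{2T\ln m}-d.$$

**An algorithm for long horizons.** Algorithm $F$ has parameters $\rho>0$ and an integer $u\ge2$. Put $\Delta=d^{-2}$ and $H=ud$. A prime denotes rounding down to a multiple of $\Delta$.

**Step 1:** *Plan in a virtual system.* In the virtual system a customer occupies $A'_{ijk}$ instead of $A_{ijk}$. With virtual loads $L_i^{v}$, an action is admissible if it is null or if $L_i^{v}+\bar a'_{ijk}\le c_i$ for all $i$. The state $x$ lists the amounts still held by each of the previous $d-1$ customers. The state set $\mathcal X$ therefore has at most $(d^2+1)^{md}$ elements.

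Given $x,j,k$, the law of the next state $x^+$ is known to the learner. For reward weights $\theta$, set $V_{H+1}=0$ and
$$G_{\tau,x}(j)=\max_{k\text{ admissible}}\big\{\theta\cdot w_{jk}+\mathbb E[V_{\tau+1}(x^+)\mid x,j,k]\big\},\qquad V_\tau(x)=\sum_jp_jG_{\tau,x}(j). \tag{4}$$
Let $\hat V$ solve (4) with an empirical distribution $\hat{\mathbf p}$ in place of $\mathbf p$. The *greedy policy* proposes the maximizer in (4), with $\hat V$ in place of $V$.

**Step 2:** *Make the proposals feasible.* Divide virtual resource $i$ into $\lfloor c_i/\Delta\rfloor$ ordered cells of size $\Delta$. Let $\mu_i$ be the law of a random set that contains each cell independently with probability $1-e^{-\rho\Delta}$, conditioned on being nonempty. Start with sets of *flagged* cells $F_i\sim\mu_i$. When $k$ is proposed for type $j$:

1. Let $B_i$ be the first $\bar a'_{ijk}/\Delta$ free cells of resource $i$. Draw one uniform $U\in[0,1]$, shared by all resources.
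2. Resample $F_i\cap B_i$ from $\mu_i$ conditioned on $F_i\setminus B_i$. If $F_i\setminus B_i\ne\emptyset$, do this so that $B_i$ receives at least one flag exactly when $U<1-e^{-\rho\Delta|B_i|}$.
3. If some $B_i$ contains a flag, or $k$ is inadmissible in the real system, *drop* the customer: take the null action, and simulate the outcome and durations of $k$. Otherwise take $k$ and use its real outcome and returns.
4. In both cases, the virtual customer occupies the first $A'_{ijk}/\Delta$ cells of $B_i$ until the real or simulated return.

Thus, when a virtual resource is nearly full, part of it is almost always held by a customer who is absent from the real system.

**Lemma 6.** *Start both systems empty, and apply Step 2 to any policy that is admissible in the virtual system. The virtual trajectory has the same law as under that policy alone. Conditional on the whole virtual trajectory, each customer is dropped with probability at most*
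$$\rho^*=\rho+m\,\frac{e^{2\rho}-1}{e^{\rho\gamma}-1}.$$

**Step 3:** *Repeat in epochs.* Let $n=\lceil2H^4u^2\ln(2H|\mathcal X|)\rceil$. An epoch has $M=n(H+d+1)$ steps. Its weights $\theta$ come from Hedge on the realized reward vectors of earlier epochs, divided by $M$.

The first $n$ customers of the epoch are rejected and used to form $\hat{\mathbf p}$. The rest of the epoch consists of $n$ blocks. Each block runs the greedy policy through Step 2 for $H$ steps, and then rejects $d$ customers to empty the system. Customers after the last complete epoch are rejected.

**Lemma 7.** *Let $T_0=Mu^2\ln(2m)=O\big(md^6u^9\ln(2du)\ln(2m)\big)$. If $T\ge T_0$, Algorithm $F$ satisfies*
$$\mathrm{ALG}\ge(1-\rho^*)\,\mathrm{OPT}-6T/u.$$

**Lemma 8.** *If $m=1$, a variant without rounding or flags satisfies $\mathrm{ALG}\ge\mathrm{OPT}-6T/u$ once $T$ exceeds a polynomial in $d$ and $u$.*

**Combining the lemmas.**

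*Proof of Theorem 1.* For the upper bounds in (a) and (b), apply Lemma 5 with $\beta=\sqrt{2\ln(m\gamma)/\gamma}=(1+o(1))\epsilon$. The other terms contribute at most $3/\gamma+\epsilon/\sqrt d=o(\epsilon)$ per step.

For the lower bounds, take $q=d^{-2}$. Take $N=d^{2T+2}$ in (a) and $N=(dQ)^8$ in (b). Fix $0<b<1-\alpha$, and set
$$g=\lfloor d/\gamma\rfloor,\qquad \ell=\lfloor\sqrt{2b\gamma\ln m}\rfloor,\qquad h=g(\gamma-\ell).$$
Then $g\to\infty$, $\ell=o(\gamma)$ and $h\ln(gN)\le m^{\alpha+o(1)}$. For large $m$, Lemma 1 holds with $\xi\le1/d$.

We use two standard estimates. First, $\Pr(\mathrm{Bin}(h,y)=hx)\ge e^{-h\,\mathrm{KL}(x\|y)}/(h+1)$ when $hx$ is an integer. Second, $\mathrm{KL}(x\|y)\le(x-y)^2/(2y(1-y))$ when $y\le x\le1-y$. With $x=(\gamma+1)/h$ and $y=1/g$, they give
$$\Pr\big(\mathrm{Bin}(h,1/g)>\gamma\big)\ge\frac1{h+1}\exp\Big(-\frac{(\ell+1)^2}{2(\gamma-\ell)(1-1/g)}\Big)=m^{-b-o(1)}.$$
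Hence (2) holds for large $m$. By Lemmas 1 and 2, the loss is at least
$$\frac\ell\gamma-\frac dT-\frac2d=(\sqrt b-o(1))\,\epsilon.$$
Now let $b\uparrow1-\alpha$.

For (c), Lemmas 3 and 4(ii) give $\mathcal L\ge(b\ln m-2)/\gamma$ for every fixed $b\in(0,1)$ and large $m$. For the upper bound, take $\rho=\ln(1+m\ln(2m))/\gamma$. Whenever $\rho\le1/2$, we have $e^{2\rho}-1\le4\rho$, so
$$\rho^*\le\rho\,\big(1+4/\ln(2m)\big). \tag{5}$$
Under (1), the right side is $(1+o(1))\ln m/\gamma$. Apply Lemma 7 with $u=\gamma$, for which $T_0=m^{1+o(1)}$. ∎

*Proof of Theorem 2.* The lower bound follows from Lemmas 3 and 4(i). The same choice of $\rho$ satisfies $\rho\le2\ln(2m)/\gamma\le1/2$, so (5) gives $\rho^*\le8\ln(2m)/\gamma$. Apply Lemma 7, or Lemma 8 if $m=1$, and let $T\to\infty$ and then $u\to\infty$. ∎

**Scope of the results.** The improvement in Theorem 1(c) is invisible to the LP benchmark. To see this, take $N=d^3$ and $b\uparrow1$ in the proof of (a). Under $\mathbf p^0$, choosing any available label and a uniform position is feasible for the steady-state LP of [1], and earns at least $1-e^{-d}$ per step. Yet $\mathrm{OPT}(\mathbf p^0)/T\le1-(1-o(1))\epsilon$ for every $T\ge d\gamma$.

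The hard environments depend on $T$ or $Q$. They allocate bundles, so they do not cover single-purchase assortment models. Against unrestricted learners they have exponentially many actions in $T$. Lemma 3 also needs fractional amounts: with amounts in $\{0,1\}$, the virtual and real systems coincide, and the proof of Lemma 7 works without flags and with $\rho^*=0$.

Algorithm $F$ takes exponential time, and Theorem 1(b) rules out a polynomial-query substitute. We do not determine the exact constant in Theorem 1(a) and (b) for $0<\alpha<1$, or the behavior at $T=m^{1+o(1)}$.

## Appendix

We repeatedly use Hoeffding's maximal inequality. If each of $Z_1,\dots,Z_r$ is a centered sum of $n$ independent $[0,1]$-valued variables, then $\mathbb E\max_iZ_i\le\sqrt{(n/2)\ln r}$.

### A. Proof of Lemma 1

It suffices to show that $N^{-1}\sum_z\mathrm{ALG}(\mathbf p^z)\le\mathrm{ALG}(\mathbf p^0)+\xi T$. This inequality survives averaging, so we fix the learner's internal randomness. The total reward is then a function of the type sequence, with values in $[0,T]$.

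Let $X$ count the labels common to all $T$ types. Under $\mathbf p^0$, we have $X\sim\mathrm{Bin}(N,q^T)$. When $z$ is uniform and the types are drawn from $\mathbf p^z$, the type sequence has likelihood ratio $X/(Nq^T)$ relative to $\mathbf p^0$. This ratio has variance at most $(Nq^T)^{-1}$. The total variation distance is therefore at most $(Nq^T)^{-1/2}$, which proves the first claim.

For a query learner, let $\Pi$ be the transcript of answers and outcomes. It determines the total reward. It has at most $2Q$ entries, each with at most $2|\mathcal K|$ possible values given the earlier entries. So its entropy is at most $2Q\ln(2|\mathcal K|)$.

Given the earlier entries, each entry depends on a single customer's type. Hence the type sequences that produce a given transcript form a product set. Put $r_{tz}=\Pr_0(z\in j(t)\mid\Pi)$, where the subscript refers to $\mathbf p^0$. By the product structure, the likelihood ratio of $\Pi$ under $\mathbf p^z$ is $\prod_t(r_{tz}/q)$. The total variation distance between the two laws of $\Pi$ is thus
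$$\mathrm{TV}_z=\mathbb E_0\Big(1-\prod_t\frac{r_{tz}}q\Big)_+\le\frac1q\sum_t\mathbb E_0|r_{tz}-q|.$$
Here we used $\prod_tx_t\ge1-\sum_t(1-x_t)_+$ for $x_t\ge0$.

Under $\mathbf p^0$, the $TN$ bits $\mathbf 1(z\in j(t))$ are independent. Their mutual informations with $\Pi$ therefore sum to at most the entropy of $\Pi$. Pinsker's inequality gives
$$2\sum_{t,z}\mathbb E_0(r_{tz}-q)^2\le2Q\ln(2|\mathcal K|).$$
By Cauchy–Schwarz, $N^{-1}\sum_z\mathrm{TV}_z\le q^{-1}\sqrt{TQ\ln(2|\mathcal K|)/N}$. The second claim follows from $T\le Q$. ∎

### B. Proof of Lemma 2

Let $n=\lfloor m/g\rfloor$. The resources are the elements of $[n]\times\mathbb Z_g$, each with capacity $\gamma$ and duration $g\gamma$. Draw $f_z(r)\in\mathbb Z_g$ uniformly and independently for $z\in[N]$ and $r\in[n]$. Action $(z,s)$ occupies one unit of $(r,f_z(r)+s)$ for every $r$.

Fix $h$ actions with distinct labels. Their total loads on $(1,0),\dots,(n,0)$ are independent $\mathrm{Bin}(h,1/g)$ variables. By (2), the actions fit together with probability less than $(gN)^{-h}$. By a union bound, we can fix the $f_z$ so that no $h$ actions with distinct labels fit together.

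Under $\mathbf p^z$, take action $(z,s)$ with $s\equiv t\pmod g$ at time $t$. Any $g\gamma$ consecutive steps use each resource exactly $\gamma$ times. Thus $\mathrm{OPT}(\mathbf p^z)=T$.

Now consider any policy under $\mathbf p^0$. Call step $t$ *lucky* if $j(t)$ contains a label used to serve one of the previous $g\gamma-1$ customers. This has probability at most $dq$.

In a window of at most $g\gamma$ consecutive steps, the customers served at unlucky steps have distinct labels. They are all present at the last step of the window, so there are fewer than $h$ of them. Hence the expected reward is at most $(T/(g\gamma)+1)h+dqT$. Finally, $h\le d$. ∎

### C. Proof of Lemma 3

Fix $q$ and $N$. For each $R\in\mathcal R$, create two resources $R^+$ and $R^-$, with capacity $c$ and duration $g$. Choose coefficients $(\sigma_{R,s})_{s\in R}$, one equal to $1-c$ and the others equal to $1$. They are nonzero and sum to zero. For every $R\ni s$, action $(z,s)$ occupies
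$$1+\frac{\sigma_{R,s}z}{c^2N}\ \text{ of }R^+\qquad\text{and}\qquad 1-\frac{\sigma_{R,s}z}{c^2N}\ \text{ of }R^-.$$
These amounts lie in $[1-1/c,1+1/c]$. Dividing all amounts and capacities by $1+1/c$ gives amounts in $[0,1]$ and capacities $c^2/(c+1)\ge\gamma$. So the environment belongs to our class. We continue in the original units.

Under $\mathbf p^z$, use label $z$ and cycle through the positions. The customers present always have distinct positions. If $c$ of these positions lie in $R$, both $R^+$ and $R^-$ have load exactly $c$. If fewer do, both loads are at most $(c-1)(1+1/c)<c$. Thus $\mathrm{OPT}(\mathbf p^z)=T$.

For any policy, let $n_R$ count the customers present whose position lies in $R$. The loads of $R^+$ and $R^-$ sum to $2n_R$, so $n_R\le c$. If $n_R=c$, both loads equal $c$. The products $\sigma_{R,s}z$ must then sum to zero over those customers.

Consequently, given the past and a pair $(R,s)$ with $s\in R$, at most one label lets a new customer in position $s$ raise $n_R$ to $c$. Call a step *lucky* if the arriving type contains any of these labels. There are at most $mg$ of them, so under $\mathbf p^0$ a step is lucky with probability at most $mgq$.

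In a window of at most $g$ steps, let $y_s$ count the customers served in position $s$ at unlucky steps. Fix $R$, and consider the last of these customers whose position lies in $R$. Just after that service, all the earlier ones are still present and $n_R\le c-1$. So $y(R)\le c-1$ for every $R$, and therefore $y([g])\le h$. It follows that
$$\mathrm{OPT}(\mathbf p^0)\le(T/g+1)h+mgqT.$$
Lemma 1 gives $\mathcal L\ge1-h/g-h/T-mgq-(Nq^T)^{-1/2}$. Let $N\to\infty$ and then $q\to0$. ∎

### D. Proof of Lemma 4

*(i)* Put $r=\lfloor\log_4(2m)\rfloor\ge1$, so that $\ln(2m)/3\le r\le\gamma$. Set $v=\lceil(\gamma+1)/r\rceil$, $c=rv$ and $g=(2r-1)v$. Then $\gamma+1\le c\le\gamma+r$ and $g<2c\le4\gamma$.

Split $[g]$ into $2r-1$ groups of size $v$, and let $\mathcal R$ consist of all unions of $r$ groups. It has $\binom{2r-1}{r}\le4^{r-1}\le m/2$ members.

Suppose that $y(R)\le c-1$ for all $R$. The $r$ heaviest groups have total weight at most $rv-1$. By integrality, the lightest of them has weight at most $v-1$, and so does each remaining group. Thus
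$$y([g])\le rv-1+(r-1)(v-1)=g-r.$$

*(ii)* Let $c=\gamma+1$. For large $m$, we have $c<h\le g$. Let $R$ be a uniform $c$-subset of $[g]$, and put $\psi(y)=\mathbb E\,(y(R)-c+1)_+$. This function is convex and invariant under permutations of the coordinates.

Take $y\in\mathbb Z_{\ge0}^g$ with $y([g])=h$. If some coordinate is at least $2$, then another is $0$. Moving one unit from the first to the second gives a convex combination of $y$ and a permutation of $y$, so it does not increase $\psi$. Repeating this leads to a $0/1$ vector. Hence
$$\psi(y)\ge\frac{\binom hc}{\binom gc}\ge\Big(\frac{h-c}{g-c}\Big)^c\ge\Big(1-\frac{b\ln m}{\gamma}\cdot\frac{g}{g-c}\Big)^c=m^{-b-o(1)}.$$
Since $y(R)\le g$, we get $\Pr(y(R)\ge c)\ge\psi(y)/g\ge m^{-b-o(1)}$, uniformly in $y$.

Draw $\lfloor m/2\rfloor$ such sets independently. There are at most $4^g$ nonnegative integer vectors of total $h$. The probability that one of them has $y(R)\le c-1$ for every drawn set is at most $4^g\exp(-m^{1-b-o(1)})<1$. Fix a family for which this does not happen. Every nonnegative integer vector of larger total dominates one of total $h$, so the family is a design. ∎

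### E. Proof of Lemma 5

The steady-state LP of [1] maximizes $\lambda$ over $x\ge0$, subject to
$$\sum_{j,k}p_jw_{ijk}x_{jk}\ge\lambda\ \ (i\in\mathcal I_r),\qquad\sum_{j,k}p_ja_{ijk}d_ix_{jk}\le c_i\ \ (i\in\mathcal I_c),\qquad\sum_kx_{jk}\le1\ \ (j\in\mathcal J).$$
Let $x^*$ be optimal, with value $\tilde\lambda^*\le1$.

For any policy, let $n_{jk}$ be the expected number of steps with type $j$ and action $k$. Loads do not increase after time $T$, so we may sum the capacity constraints over $T+d$ steps. Taking expectations gives $\sum_{j,k}n_{jk}a_{ijk}d_i\le(T+d)c_i$. Hence $p_jx_{jk}=n_{jk}/(T+d)$ defines a feasible solution, and $\mathrm{OPT}\le T\tilde\lambda^*+d$.

Compare the proposal at time $t$ with the rule that takes $k$ with probability $(1-\beta)x^*_{j(t),k}$ and otherwise rejects. That rule has mean rewards at least $(1-\beta)\tilde\lambda^*$ and mean amounts at most $b_i$. The proposal is a maximizer, so
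$$\mathbb E\big[\theta_t\cdot w(t)-(\Phi_t-\Phi_{t-1})\big]\ge(1-\beta)\tilde\lambda^*.$$
Summing over $t$ gives
$$\mathbb E\Big[\sum_t\theta_t\cdot w(t)-\Phi_T\Big]\ge(1-\beta)T\tilde\lambda^*-\Phi_0. \tag{6}$$
Since $\sum_{s\ge1}f_i(s)b_i\le\beta c_i$ and $\ln(1-\beta)+\beta\le-\beta^2/2$, we have $\Phi_0\le2mTe^{-\beta^2\gamma/2}$.

Attach an outcome and durations to every proposal, whether or not it is taken. The proposals depend only on the types. Given the types, the attached variables are therefore independent across steps.

A rejection at time $\tau$ requires the load of all earlier proposals to exceed $c_i-1$ for some $i$. Apply Markov's inequality to $(1-\beta)^{-\text{load}}$, using $(1-\beta)^{-x}\le1+\beta x/(1-\beta)$ on $[0,1]$. Summing over $i$ and $\tau$ bounds the expected number of rejections by $\mathbb E\Phi_T$.

Each rejection costs at most $1$ in each reward type. Passing from $\sum_t\theta_t\cdot w(t)$ to the smallest total mean reward costs at most $\sqrt{(T/2)\ln m}$, by (3). Passing from mean to realized rewards costs at most the same in expectation, by the maximal inequality. Together with (6), this proves the lemma. ∎

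### F. Proof of Lemma 6

Real and simulated outcomes have the same conditional law. We may therefore use a single draw of the outcome and durations for each proposal, whether or not the customer is dropped. The virtual trajectory then has the stated law and is independent of the randomness used for flags.

Condition on this trajectory. The sets $B_i$ and the occupied cells are now deterministic. Each update resamples a fixed set of coordinates from its conditional law under $\mu_i$. Hence $F_i\sim\mu_i$ at all times. For any fixed set $C$ of cells,
$$\Pr(F_i\subseteq C)=\frac{e^{\rho\Delta|C|}-1}{e^{\rho\Delta\lfloor c_i/\Delta\rfloor}-1}\le\frac{e^{\rho\Delta|C|}-1}{e^{\rho\gamma}-1}. \tag{7}$$

Flags change only on free cells, and a customer who receives a flagged cell is dropped. So every flagged occupied cell belongs to a dropped customer.

Consider a step just before resampling. Let $C_i$ consist of the free cells and the cells of customers who hold less than $1/d$ of virtual resource $i$. At most $d-1$ earlier customers are present, and each has a rounding error below $\Delta$. There are two cases.

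*Case 1: $\Delta|C_i|>2$.* The free cells have total size greater than $2-(d-1)/d=1+1/d$. So
$$L_i\le L_i^{v}+(d-1)\Delta<c_i-1,$$
and the proposal fits on real resource $i$. Put $C_i^*=B_i$.

*Case 2: $\Delta|C_i|\le2$.* Put $C_i^*=C_i$. If $F_i\not\subseteq C_i^*$, some dropped customer holds at least $1/d$ of virtual resource $i$. Then
$$L_i+\bar a_{ijk}\le\Big(L_i^{v}-\frac1d+(d-1)\Delta\Big)+\big(\bar a'_{ijk}+\Delta\big)=L_i^{v}+\bar a'_{ijk}\le c_i,$$
and the proposal fits again.

In both cases, $B_i\subseteq C_i^*$ and $\Delta|C_i^*|\le2$. Suppose that $U\ge\rho$ and that $F_i\not\subseteq C_i^*$ for every $i$. Then the proposal is admissible in the real system. Also $F_i\setminus B_i\ne\emptyset$ and $1-e^{-\rho\Delta|B_i|}\le\rho$, so no $B_i$ receives a flag. The customer is therefore not dropped. A union bound and (7) finish the proof. ∎

### G. Proof of Lemma 7

We may assume $\rho^*\le1$. The condition on $T$ gives $H\le M\le T/u$. Fix an epoch and condition on the history before it. This fixes $\theta$ and $V$.

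*The virtual value bounds OPT.* Cut the horizon into intervals of at most $H$ steps, and follow an optimal informed policy. Within each interval, ignore customers from earlier intervals and round all amounts down. The policy's actions remain admissible in the virtual system. By backward induction, its expected $\theta$-weighted reward in the interval is at most $V_1(0)$, where $0$ is the empty state.

A minimum is at most a weighted average, so $\mathrm{OPT}\le\lceil T/H\rceil V_1(0)$. Since $\mathrm{OPT}\le T$ and $H\le T/u$,
$$V_1(0)\ge H\,(\mathrm{OPT}/T-1/u). \tag{8}$$

*The greedy policy is nearly optimal.* Put $\eta_{\tau,x}=|\sum_j(\hat p_j-p_j)G_{\tau,x}(j)|$. Let $e_{\tau,x}$ be the largest value of $|\hat V_{\tau+1}-V_{\tau+1}|$ over the possible successors of $x$. From (4),
$$|\hat V_\tau(x)-V_\tau(x)|\le\eta_{\tau,x}+e_{\tau,x}. \tag{9}$$
The greedy action attains the maximum in (4) up to $2e_{\tau,x}$. The types in a block are independent of the sample. Telescoping along the states $x_\tau$ of a block shows that its expected virtual weighted reward is at least
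$$V_1(0)-2\sum_{\tau=1}^H\mathbb E\,e_{\tau,x_\tau}. \tag{10}$$

Let $\eta=\max_{\tau,x}\eta_{\tau,x}$. By (9), $e_{\tau,x}\le H\eta$. The functions $G_{\tau,x}$ take values in $[0,H]$ and do not depend on the sample. Hence
$$\mathbb E\eta\le H\sqrt{\frac{\ln(2H|\mathcal X|)}{2n}}\le\frac1{2Hu},$$
and (10) is at least $V_1(0)-H/u$.

*Summing over epochs.* Put $v=(1-\rho^*)\mathrm{OPT}/T\in[0,1]$. By Lemma 6 and (8), a block has expected real weighted reward at least $H(v-2/u)$. Since $(1-2/u)M\le nH\le M$, an epoch has expected weighted reward at least $M(v-4/u)$.

The complete epochs cover at least $(1-1/u)T$ steps. By (3), passing to the minimum over reward types costs at most $\sqrt{(TM/2)\ln m}\le T/u$. Therefore $\mathrm{ALG}\ge vT-6T/u$. ∎

### H. Proof of Lemma 8

Use (4) with unrounded amounts, so that the greedy policy is feasible. The states are all vectors of $d-1$ possible amounts, including $0$. Split each epoch's sample into $H$ equal parts. At step $\tau$ of a block, act greedily for the function $\hat V$ computed from part $\tau$ alone. Since blocks start empty, $x_\tau$ is independent of part $\tau$.

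Both $V_\tau$ and $\hat V_\tau$ are nonincreasing in each coordinate. This follows by backward induction: smaller amounts admit more actions, and returns can be coupled to preserve the order.

A successor of $x$ has the form $(x^-,a)$. Here $x^-$ records which earlier customers remain, with at most $2^d$ possibilities, and $a$ is the amount still held by the new customer. Put $\delta=1/(4Hu)$. For each $x^-$, group the possible amounts $a$ by the value of $\lfloor V_{\tau+1}(x^-,a)/\delta\rfloor$. Call $(\tau+1,(x^-,a))$ a *child* of $(\tau,x)$ if $a$ is the smallest or largest member of its group. There are at most $\kappa=2^{d+1}(H/\delta+1)$ children.

Within a group, $V_{\tau+1}$ varies by at most $\delta$, and $\hat V_{\tau+1}$ lies between its values at the two endpoints. So $e_{\tau,x}$ is at most $\delta$ plus the largest error $|\hat V_{\tau+1}-V_{\tau+1}|$ at a child. Alternating this bound with (9) gives
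$$e_{\tau,x}\le H(\delta+\eta^*_{\tau,x}),$$
where $\eta^*_{\tau,x}$ is the largest sampling error $\eta$ at a descendant of $(\tau,x)$.

There are at most $(\kappa+1)^H$ descendants, and they are determined by $\mathbf p$ and $(\tau,x)$. Since $x_\tau$ is independent of part $\tau$, which has $n/H$ samples,
$$\mathbb E\,\eta^*_{\tau,x_\tau}\le H\sqrt{\frac{H\ln\big(2(\kappa+1)^H\big)}{2n}}.$$
Choose $n$, a multiple of $H$ bounded by a polynomial in $d$ and $u$, so that this is at most $\delta$. Then (10) is at least $V_1(0)-4H^2\delta=V_1(0)-H/u$. The rest of the proof of Lemma 7 applies with this $n$ and with $\rho^*=0$. ∎
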